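# Sparse Evaluation of the Monotone Mapping in Jung's General Iterative Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung's composite scheme approximates a fixed point of a nonexpansive mapping that also solves a variational inequality for an inverse-strongly monotone mapping $A$ in a Hilbert space. It evaluates $A$ at every step. We ask how seldom this can be done. We prove strong convergence when $A$ is used only at times $n_1<n_2<\cdots$, provided that the ratio of consecutive gaps tends to one, the times satisfy a local form of Weyl's criterion, and the parameters obey mild control conditions. For nonincreasing viscosity weights of order $1/n$, two sharp results follow. First, the times $\lfloor k^c\rfloor$, $c>1$, guarantee convergence exactly when $c$ is not an integer. Second, for any $\omega(N)\to\infty$ it suffices to use $A$ in $\omega(N)\log N$ suitably chosen steps among the first $N$, whereas $O(\log N)$ steps cannot guarantee convergence. As an application, Baillon's nonlinear ergodic theorem holds along a regularly varying sequence of times if and only if it holds along that sequence for plane rotations.

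## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$, and $A:C\to H$ is $\alpha$-inverse-strongly monotone. We write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\},\qquad \Omega=F(S)\cap VI(C,A).$$

In 2005, Iiduka and Takahashi [1] obtained a point of $\Omega$ as the strong limit of
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).$$
Marino and Xu [2] used a contraction $f$ and a strongly positive operator $B$ to select a fixed point that solves an optimization problem. In 2011, Jung [3] combined the two methods in the scheme
$$\begin{aligned}
y_n&=P_C\big[\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))SP_C(x_n-\lambda_nAx_n)\big],\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nSP_C(y_n-\lambda_nAy_n).
\end{aligned}\tag{IS}$$
We have added the outer projection, which replaces his algebraic assumption on $C$ and is inactive whenever his iterates stay in $C$. When $\gamma f$ has a potential $h$, his limit solves
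$$\min_{x\in\Omega}\ \frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-h(x).\tag{OP}$$

Jung assumes that all three parameter sequences have bounded variation and that $\inf\lambda_n>0$. For Halpern-type schemes in which $S$ is absent or averaged, Aoyama and Kimura [4] removed the variation conditions but kept the lower bound. In Bauschke's cyclic method [5], each mapping recurs periodically. Random skipping of an expensive step has been studied for a different algorithm in [6].

If $\lambda_n=0$, step $n$ of (IS) does not use $A$. This suggests a question: *along which sparse, predetermined sets of times is it enough to use $A$?* Since [3] allows $\beta_n=0$, nothing need damp the oscillations of $S$, and an error may stay invisible at every selected time. The answer therefore depends on the arithmetic of those times.

In this paper we give a sufficient condition in terms of exponential sums (Theorem 3.1). For nonincreasing $\alpha_n\asymp1/n$, we classify the schedules $\lfloor k^c\rfloor$ and find the least possible growth of the number of evaluations (Corollaries 3.2 and 3.3). We also show that ordinary equidistribution of the times does not suffice (Proposition 3.4).

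The main difficulty is that averages over sparse times are far from shift invariant, so the ergodic theorems of Baillon [7] and Brézis and Browder [8] do not apply. For linear isometries, such averages are treated by the spectral theorem; see [9, 10]. Lemma 2.3 supplies a substitute for nonlinear $S$. Its use of invariant means follows Takahashi [11], while its central step, a reflection of time, appears to be new.

## 2. Preliminaries and Lemmas

We write $e(t)=e^{2\pi it}$. The hypothesis on $A$ means that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The set $\Omega$ is closed and convex. By Minty's lemma, a point $z\in C$ belongs to $VI(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.

**Lemma 2.1.** *If $q\in VI(C,A)$, $x\in C$, $\lambda\ge0$, and $z=P_C(x-\lambda Ax)$, then*
$$\|z-q\|^2\le\|x-q\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-z\|^2 .$$

*Proof.* This standard estimate follows by expanding $\|x-q\|^2$ and using
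$$\langle x-z,z-q\rangle\ge\lambda\langle Ax-Aq,z-q\rangle\ge\lambda\alpha\|Ax-Aq\|^2-\lambda\|Ax-Aq\|\|x-z\|\ge-\frac{\lambda}{4\alpha}\|x-z\|^2.\qquad\square$$

A *Banach limit* $\mathbb E$ is a positive, normalized, shift-invariant linear functional on $\ell^\infty$. A statement holds for *almost all* $k$ if $\mathbb E$ vanishes on the indicator of the exceptional set. Exceptional sets are closed under translations and finite unions. A sequence $\eta_k\ge0$ is *null* if, for each $\epsilon>0$, we have $\eta_k\le\epsilon$ for almost all $k$. For bounded sequences this means $\mathbb E\eta_k=0$.

A bounded real sequence satisfies $\mathbb E(\zeta_{k+1}-\zeta_k)=0$. Hence
$$(\zeta_{k+1}-\zeta_k)_+\text{ is null}\quad\Longrightarrow\quad|\zeta_{k+1}-\zeta_k|\text{ is null}.\tag{2.1}$$
For a bounded sequence $\{\xi_k\}\subset C$, the weak mean $z=\mathbb E\xi_k$ lies in $C$, and
$$\mathbb E\|\xi_k-y\|^2=\mathbb E\|\xi_k-z\|^2+\|z-y\|^2,\qquad y\in H.\tag{2.2}$$

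Call a nonnegative sequence $\{t_j\}$ *tame* if
$$t_j\to0,\qquad \sum t_j=\infty,\qquad t_{j+1}\le(1+o(1))t_j+\sigma_j$$
for some summable sequence $\sigma_j\ge0$. The last condition is a one-sided form of the one in [3, Remark 4.3]. It holds for all sequences of bounded variation.

**Lemma 2.2.** *Let $\{t_j\}\subset[0,1)$ be tame. Put $w_{N,j}=t_j\prod_{j<i<N}(1-t_i)$ for $j<N$, and $w_{N,j}=0$ otherwise. Then the limit of $\sum_jw_{N,j}\zeta_j$ along any free ultrafilter in $N$ is a Banach limit.*

*Proof.* The total weight tends to one, and the product tends to zero for each fixed $j$. For $j<N-1$,
$$w_{N,j+1}-w_{N,j}\le\epsilon_jw_{N,j}+\sigma_j\prod_{j+1<i<N}(1-t_i),$$
where $\epsilon_j\to0$ does not depend on $N$. So the sum of the positive increments tends to zero as $N\to\infty$. The sum of all increments is $-w_{N,1}\to0$. Thus the total variation tends to zero, which gives shift invariance. $\square$

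By Herglotz's theorem, a positive definite function $\varphi$ on $\mathbb Z$ is the Fourier transform of a finite positive measure on $[0,1)$. Let $\mathfrak m(\varphi)$ be the mass of this measure at $0$. For arbitrary integer intervals $I,I'$ of length $M$, dominated convergence gives
$$M^{-2}\sum_{i\in I,\,j\in I'}\varphi(i-j)\to\mathfrak m(\varphi)\qquad(M\to\infty).\tag{2.3}$$
When $I=I'$, these averages are at least $\mathfrak m(\varphi)$, which is therefore their infimum. Consequently, $\mathfrak m$ commutes with decreasing pointwise limits of real positive definite functions.

A strictly increasing sequence $\{m_k\}$ of positive integers is *regular* if
$$(m_{k+2}-m_{k+1})/(m_{k+1}-m_k)\to1 .$$
The next lemma is our main tool.

**Lemma 2.3.** *Suppose that $F(S)\ne\emptyset$. Let $\{x_n\}\subset C$ be bounded, and put $\varepsilon_n=\|x_{n+1}-Sx_n\|$. Let $\{m_k\}$ be regular, let $\pi_k$ be a probability vector on $[m_k,m_{k+1})$, and let $\mathbb E$ be a Banach limit for which $\eta_k=\sum_{m_k\le n<m_{k+1}}\varepsilon_n$ is null. Put $z=\mathbb E\sum_n\pi_k(n)x_n$.*

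*Then there are $p\in F(S)$, $\Gamma>0$, and a finite positive measure $\sigma$ on $(0,1)$ such that every probability vector $w$ on an interval $[N,N']$ of positive integers satisfies*
$$\begin{aligned}\sum_nw_n\langle x_n-p,z-p\rangle\le\Gamma\Big\{&\Big(\int\Big|\sum_nw_ne(n\theta)\Big|^2d\sigma(\theta)\Big)^{1/2}\\&+\big|\|x_N-p\|-\|x_{N'}-p\|\big|+\sum_{N\le n<N'}\varepsilon_n\Big\}.\end{aligned}\tag{2.4}$$

*Proof.* Place the origin at a fixed point of $S$.

*Step 1. Inner products almost increase under a common forward shift.* We have
$$\|x_{n+1}\|\le\|x_n\|+\varepsilon_n,\qquad\|x_{n+1}-x_{n'+1}\|\le\|x_n-x_{n'}\|+\varepsilon_n+\varepsilon_{n'}.$$
Fix $J$. By the first inequality and (2.1), the oscillation of $\|x_n\|$ on $[m_{k-J},m_{k+J}]$ is null. The second inequality and polarization then give a bounded null sequence $\{\eta'_k\}$ with
$$\langle x_n,x_{n'}\rangle\le\langle x_{n+r},x_{n'+r}\rangle+\eta'_k\tag{2.5}$$
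whenever $r\ge0$ and all four indices lie in $[m_{k-J},m_{k+J}]$.

By regularity, we can cut the indices $k$ into consecutive finite intervals, with lengths tending to infinity, on each of which the gaps $m_{k+1}-m_k$ differ by a factor of at most two. Let $L_k$ be the least gap on the interval containing $k$. The endpoints of these intervals form an exceptional set. So for each fixed $j\in\mathbb Z$ and almost all $k$,
$$L_{k+j}=L_k,\qquad L_k\le m_{k+j+1}-m_{k+j}\le2L_k.\tag{2.6}$$
In particular, for almost all $k$, (2.5) applies to indices within any fixed multiple of $L_k$ from $m_k$. All indices in the next step are of this kind. Terms with exceptional $k$ play no role and may be set to zero.

*Step 2. We reflect time.* Let $\mathcal H$ be the Hilbert space obtained from bounded $H$-valued sequences and the semi-inner product $[\xi,\xi']=\mathbb E\langle\xi_k,\xi'_k\rangle$. The shift $U$ is unitary on $\mathcal H$. Let $P$ be the orthogonal projection onto its fixed vectors. For integers $s\ge0$, put
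$$X^s_k=\sum_n\pi_k(n)x_{n+s}.$$
We claim that for each integer $d\ge0$,
$$\|PX^s+PX^{s+d}\|\text{ does not depend on }s.\tag{2.7}$$

Put $\pi'_k(n)=\frac12(\pi_k(n)+\pi_k(n-d))$. Let $\mathbf s=\{s_k\}$ be either a constant $s\ge0$ or the sequence $-lL=\{-lL_k\}$ with $l\in\mathbb N$. Set $Y^{\mathbf s}_k=\sum_n\pi'_k(n)x_{n+s_k}$. By (2.6),
$$\varphi_{\mathbf s}(i-j):=[U^iY^{\mathbf s},U^jY^{\mathbf s}]=\mathbb E\sum_{n,n'}\pi'_{k+i}(n)\pi'_{k+j}(n')\langle x_{n+s_k},x_{n'+s_k}\rangle .$$
These functions are positive definite, and $\mathfrak m(\varphi_{\mathbf s})=\|PY^{\mathbf s}\|^2$. By (2.5), $\varphi_s\ge\varphi_{-L}\ge\varphi_{-2L}\ge\cdots$. Let $\varphi_*$ be the limit, so that $\mathfrak m(\varphi_{-lL})\downarrow\mathfrak m(\varphi_*)$. It suffices to prove $\mathfrak m(\varphi_s)\le\mathfrak m(\varphi_*)$ for each $s\geq 0$.

For $M\in\mathbb N$, take the integer intervals
$$I_1=[0,M),\qquad I_2=[5M,6M),\qquad I_3=[10M,11M),$$
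and define
$$\tau_k=m_{k+M}+m_{k+6M}+ML_k,\qquad V^a_k=\frac1M\sum_{i\in I_a}\sum_n\pi'_{k+i}(n)\,x_{\tau_k-n}\quad(a=1,2,3).$$
Reflecting a pair of times amounts to shifting it:
$$\langle x_{\tau_k-n},x_{\tau_k-n'}\rangle=\langle x_{n+r},x_{n'+r}\rangle,\qquad r=\tau_k-n-n'.$$
Let $n$ and $n'$ occur in $V^a_k$ and $V^b_k$. For almost all $k$, (2.6) gives the following bounds.

- If $(a,b)=(1,2)$, then $r\ge ML_k-2d$.
- If $(a,b)=(2,2)$ or $(3,3)$, then $r\le\tau_k-2m_{k+5M}\le(2-4+1)ML_k=-ML_k$.
- If $(a,b)=(1,3)$, then $r\le\tau_k-m_k-m_{k+10M}\le-ML_k$.
- In all cases, $|r|\le l'L_k$ for an integer $l'$ depending only on $M$ and $d$.

Fix $s$ and $l$, and let $M\to\infty$. By (2.5) and (2.3),
$$\liminf\,[V^1,V^2]\ge\mathfrak m(\varphi_s),\qquad\liminf\,[V^2,V^3]\ge\mathfrak m(\varphi_*),$$
while $[V^1,V^3]$, $\|V^2\|^2$, and $\|V^3\|^2$ have upper limits at most $\mathfrak m(\varphi_{-lL})$. Since $l$ is arbitrary, these upper limits are at most $\mathfrak m(\varphi_*)$. Hence $\|V^2-V^3\|\to0$. As $V^1$ is bounded,
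$$\mathfrak m(\varphi_s)\le\liminf\,[V^1,V^2]=\liminf\,[V^1,V^3]\le\mathfrak m(\varphi_*).$$
This proves (2.7).

*Step 3. We find $p$.* By (2.7), including the case $d=0$, the inner product $[PX^s,PX^{s+d}]$ depends only on $d$. So $PX^s\mapsto PX^{s+1}$ extends to a linear isometry of the closed span of these vectors. By von Neumann's theorem, $R^{-1}\sum_{d<R}PX^{s+d}$ converges in norm as $R\to\infty$, uniformly in $s$, to a limit independent of $s$.

The weak mean is a bounded $U$-invariant linear map from $\mathcal H$ to $H$. It therefore sends $PX^s$ to $z_s:=\mathbb EX_k^s$. Thus there is $p\in C$ with
$$\lim_{R\to\infty}\ \sup_{s\ge0}\Big\|\frac1R\sum_{d=0}^{R-1}z_{s+d}-p\Big\|=0.\tag{2.8}$$

For $y\in C$, square and average the inequality $\|Sy-x_{n+s+1}\|\le\|y-x_{n+s}\|+\varepsilon_{n+s}$. By Step 1, $\mathbb E\sum_n\pi_k(n)\|x_{n+s}\|^2$ does not depend on $s$. Hence
$$\|Sy\|^2-2\langle Sy,z_{s+1}\rangle\le\|y\|^2-2\langle y,z_s\rangle.\tag{2.9}$$
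Averaging in $s$ gives $\|Sy-p\|\le\|y-p\|$. Taking $y=p$, we obtain $Sp=p$.

*Step 4. We find $\sigma$.* Step 1 and (2.9) hold for every choice of origin in $F(S)$, so we may now assume $p=0$. With $y=x_i$, (2.9) gives, uniformly in $i$ and $s$,
$$2\langle x_i,z_s\rangle-\|x_i\|^2\le2\langle x_{i+1},z_{s+1}\rangle-\|x_{i+1}\|^2+O(\varepsilon_i).\tag{2.10}$$
Putting $i=n+t$ and averaging, we get $\langle z_t,z_s\rangle\le\langle z_{t+1},z_{s+1}\rangle$. So $\psi(d)=\lim_s\langle z_s,z_{s+d}\rangle$ exists, is positive definite, and satisfies $\langle z_s,z_t\rangle\le\psi(s-t)$. By (2.8), $\mathfrak m(\psi)=0$. Let $\sigma$ be the measure representing $\psi$.

Since $w_n\ge0$,
$$\Big\|\sum_nw_nz_{N'-n}\Big\|^2\le\sum_{n,n'}w_nw_{n'}\psi(n-n')=\int\Big|\sum_nw_ne(n\theta)\Big|^2d\sigma(\theta).$$
Iterating (2.10) from $(i,s)=(n,0)$ gives
$$\langle x_n,z\rangle\le\langle x_{N'},z_{N'-n}\rangle+\tfrac12(\|x_n\|^2-\|x_{N'}\|^2)+O\Big(\sum_{N\le i<N'}\varepsilon_i\Big).$$
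Also $\|x_n\|\le\|x_N\|+\sum_{N\le i<N'}\varepsilon_i$. Averaging with the weights $w_n$ proves (2.4). $\square$

**Lemma 2.4.** *Let $c>1$ be a noninteger and let $\theta\in(0,1)$. Then*
$$\lim_{M\to\infty}\limsup_{K\to\infty}\ \sup_{\xi\in\mathbb R}\ \frac1K\sum_{k=0}^{K-1}\Big|\frac1M\sum_{j=1}^Me\big(\xi j+\theta\lfloor(k+j)^c\rfloor\big)\Big|^2=0 .$$

*Proof.* We use the Fejér–van der Corput theorem [12, Chapter 1, Theorem 3.5]: if, for some $d\ge1$, $g^{(d)}(x)$ tends monotonically to zero and $x|g^{(d)}(x)|\to\infty$, then $\{g(k)\}$ is uniformly distributed modulo one. It applies to $x^c$ with $d=\lfloor c\rfloor+1$. It also applies, with $d=\lfloor c\rfloor$, to $t((x+i)^c-(x+j)^c)$ whenever $t\ne0$ and $i\ne j$.

Write $e(\theta\lfloor y\rfloor)=e(\theta y)e(-\theta\{y\})$. Approximate the last factor within $\epsilon$ in $L^2[0,1]$ by a trigonometric polynomial $\sum_mb_me(my)$. Since $\{k^c\}$ is uniformly distributed, this changes the root mean square in the statement by at most $\epsilon+o(1)$, uniformly in $\xi$.

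For each $m$ we have $\theta+m\ne0$. Expanding the square shows that the mean of
$$\Big|\frac1M\sum_{j=1}^Me\big(\xi j+(\theta+m)(k+j)^c\big)\Big|^2$$
over $k<K$ tends to $1/M$, uniformly in $\xi$. So the upper limit of the root mean square is at most $\epsilon+M^{-1/2}\sum|b_m|$. Let $M\to\infty$ and then $\epsilon\to0$. $\square$

## 3. Main Results

We call the data of (IS) *admissible* if the following hold:

- $\Omega\ne\emptyset$, $x_1\in C$, $u\in H$, and $\mu,\gamma>0$;
- $B$ is bounded and self-adjoint, with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$;
- $f:C\to H$ is a contraction with constant $\rho$, and $\kappa:=1+\mu\bar\gamma-\gamma\rho>0$.

Put $\bar B=I+\mu B$. Since $\bar B-\gamma f$ is Lipschitz and strongly monotone, there is a unique $q\in\Omega$ with
$$\langle u+\gamma f(q)-\bar Bq,\ p-q\rangle\le0,\qquad p\in\Omega.\tag{3.1}$$
If $\gamma f$ has a potential $h$, then $q$ is the solution of (OP).

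A *schedule* is a strictly increasing sequence $\{n_k\}$ of positive integers. We put
$$J_k=\{n:n_k\le n<n_{k+1}\},\qquad g_k=n_{k+1}-n_k,\qquad a_k=\sum_{n\in J_k}\alpha_n,$$
and
$$W_K=\{k\ge K:a_K+\dots+a_k\le1\},\qquad D_M(k,\theta)=\Big|\frac1M\sum_{j=1}^Me(\theta n_{k+j})\Big|^2 .$$
Our local form of Weyl's criterion is
$$\lim_{M\to\infty}\limsup_{K\to\infty}\sum_{k\in W_K}a_kD_M(k,\theta)=0\qquad\text{for each }\theta\in(0,1).\tag{W}$$
No uniformity in $\theta$ is required.

**Theorem 3.1.** *Let the data be admissible and let $\{n_k\}$ be a regular schedule. Let $\{x_n\}$ be generated by (IS), and assume that*

1. *$\{\alpha_n\}$ and $\{a_k\}$ are tame;*
2. *$0\le\beta_n\le\bar\beta<1$ for all $n$;*
3. *$0<\inf_k\lambda_{n_k}\le\sup_k\lambda_{n_k}<2\alpha$, and $\lambda_n=0$ off the schedule;*
4. *either (W) holds or $\liminf_k\sum_{n\in J_k}\beta_n>0$.*

*Then $\{x_n\}$ converges strongly to the solution $q$ of (3.1).*

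*Proof.* Discarding finitely many steps, we may assume that $\alpha_n\|\bar B\|\le\frac12$ for $n\ge n_1$ and that $a_k\le\frac12$ for all $k$. Put
$$G_n=P_C(I-\lambda_nA),\quad T_n=SG_n,\quad v=u+\gamma f(q)-\bar Bq,\quad s_n=\|x_n-q\|^2 .$$
We divide the proof into six steps.

*Step 1. We derive the basic inequality.* We have $\|I-\alpha_n\bar B\|\le1-\alpha_n(1+\mu\bar\gamma)$. Also $\|y_n-q\|\le\|d_n+\alpha_nv\|$, where
$$d_n=\alpha_n\gamma(f(x_n)-f(q))+(I-\alpha_n\bar B)(T_nx_n-q).$$
By Lemma 2.1,
$$\|x_{n+1}-q\|\le\|y_n-q\|\le(1-\kappa\alpha_n)\|x_n-q\|+\alpha_n\|v\|.$$
So $\{x_n\}$ and $\{y_n\}$ are bounded, $y_n=T_nx_n+O(\alpha_n)$, and $d_n=y_n-q+O(\alpha_n)$.

Let $c_1=1-\sup_n\lambda_n/(2\alpha)>0$. Convexity of the square and Lemma 2.1 give
$$\begin{aligned}
\|y_n-q\|^2&\le(1-\kappa\alpha_n)s_n-\tfrac{c_1}2\|x_n-G_nx_n\|^2+2\alpha_n\langle v,y_n-q\rangle+O(\alpha_n^2),\\
s_{n+1}&\le\|y_n-q\|^2-c_1\beta_n\|y_n-G_ny_n\|^2-(1-\bar\beta)\beta_n\|y_n-T_ny_n\|^2 .
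\end{aligned}$$
Define
$$E_n=\|x_n-G_nx_n\|^2+\beta_n\|y_n-G_ny_n\|^2+\beta_n\|y_n-Sy_n\|^2 .$$
Note that $\|T_ny_n-Sy_n\|\le\|G_ny_n-y_n\|$ and $\|x_{n+1}-y_n\|\le2\sqrt{E_n}$. Using Young's inequality to replace $y_n$ by $x_{n+1}$ in the inner product, we find $c_0>0$ with
$$s_{n+1}+c_0E_n\le(1-\kappa\alpha_n)s_n+2\alpha_n\langle v,x_{n+1}-q\rangle+O(\alpha_n^2).\tag{3.2}$$
In particular, $s_n\le s_{n_k}+O(a_k)$ on $J_k$. So it suffices to prove $s_{n_K}\to0$.

*Step 2. We introduce two means.* Choose a free ultrafilter $\mathcal U$ along which $s_{n_K}$ tends to its upper limit. Define
$$\mathbb M\zeta_n=\lim_{K\to\mathcal U}\sum_{n_1\le n<n_K}\kappa\alpha_n\prod_{n<i<n_K}(1-\kappa\alpha_i)\,\zeta_n .$$
For a bounded sequence indexed by $k$, let $\mathbb E\zeta_k$ be the value of $\mathbb M$ on the sequence equal to $\zeta_k$ throughout $J_k$. The weights defining $\mathbb E$ are $t_k\prod_{k<j<K}(1-t_j)$, where
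$$t_k=1-\prod_{n\in J_k}(1-\kappa\alpha_n)=(1+o(1))\kappa a_k.$$
By Lemma 2.2, both $\mathbb M$ and $\mathbb E$ are Banach limits. Put $\bar x=\mathbb Mx_n$ and $z=\mathbb Ex_{n_k}$. Iterating (3.2) gives
$$\limsup_Ks_{n_K}\le\frac2\kappa\langle v,\bar x-q\rangle.\tag{3.3}$$
By (3.1), it remains to prove $\bar x\in\Omega$.

We shall also need, for bounded $\zeta_k\ge0$, the estimate
$$\mathbb E\zeta_k\le\frac{\kappa}{1-e^{-\kappa/2}}\limsup_K\sum_{k\in W_K}a_k\zeta_k.\tag{3.4}$$
To prove it, fix $k_0$ and group the indices $k_0\le k<K$ according to the value $i=\lfloor2\sum_{k<j<K}a_j\rfloor$. Each group lies in some $W_{k'}$ with $k'\ge k_0$, and its weights are at most $\kappa a_ke^{-\kappa i/2}$. Sum over $i$, pass to the limit in $K$, and let $k_0\to\infty$.

*Step 3. We estimate the errors and show that $\bar x\in F(S)$.* By (3.2), $c_0E_n\le s_n-s_{n+1}+O(\alpha_n)$. Hence $\mathbb ME_n=0$, and $\mathcal E_k=\sum_{n\in J_k}E_n$ is bounded and $\mathbb E$-null. Put
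$$\delta_n=\|y_n-Sx_n\|+\beta_n\|T_ny_n-Sy_n\|.$$
Since $G_n$ is the identity on $C$ off the schedule,
$$\Delta_k:=\sum_{n\in J_k}\delta_n\le O(a_k)+2\sqrt{\mathcal E_k}$$
is also bounded and null.

Up to errors of total size $\delta_n$, step $n$ applies $S$ and then $(1-\beta_n)I+\beta_nS$. Neither mapping increases the distance to a point of $F(S)$ or the 2-Lipschitz function $r(x)=\|x-Sx\|$. Thus, for $n\in J_k$ and $p\in F(S)$,
$$\|x_{n_{k+1}}-p\|-\Delta_k\le\|x_n-p\|\le\|x_{n_k}-p\|+\Delta_k,\tag{3.5}$$
$$r(x_{n_{k+1}})\le\min\{r(x_{n_k}),r(y_n)\}+2\Delta_k.\tag{3.6}$$
Moreover,
$$\varepsilon_n:=\|x_{n+1}-Sx_n\|\le\delta_n+\beta_nr(y_n)\le O(\alpha_n)+3\sqrt{E_n}.\tag{3.7}$$
So $\mathbb M\varepsilon_n=0$, and hence $\mathbb M\|x_n-S\bar x\|^2\le\mathbb M\|x_n-\bar x\|^2$. By (2.2), $S\bar x=\bar x$.

*Step 4. We show that $z\in VI(C,A)$.* Fix $y\in C$ and let $n=n_k$. The projection inequality gives
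$$\langle Ax_n,y-G_nx_n\rangle\ge\lambda_n^{-1}\langle x_n-G_nx_n,y-G_nx_n\rangle.$$
By monotonicity and condition 3, $\langle Ay,y-x_{n_k}\rangle\ge-O(\sqrt{\mathcal E_k})$. Apply $\mathbb E$ and then Minty's lemma.

*Step 5. We show that $z\in F(S)$.* Put $r_k=r(x_{n_k})$. By (3.6) and (2.1), $|r_{k+1}-r_k|$ is null. The continuous affine function
$$\Lambda(x)=\|x-Sz\|^2-\|x-z\|^2$$
is nonpositive on $F(S)$, and $\Lambda(x_{n_k})\le c_2r_k$ for a constant $c_2$. Also $\mathbb E\Lambda(x_{n_k})=\|z-Sz\|^2$.

If $\liminf_k\sum_{J_k}\beta_n>0$, then $\min_{n\in J_k}r(y_n)^2=O(\mathcal E_k)$. By (3.6), $r_k$ is null, and so $Sz=z$.

Now assume (W). Fix $\epsilon>0$ and put $\chi_k=\min\{1,(r_k/\epsilon-1)_+\}$. Then
$$\|z-Sz\|^2\le\mathbb E\big(\chi_k\Lambda(x_{n_k})\big)+2c_2\epsilon.\tag{3.8}$$
We show that the first term on the right is nonpositive. We may assume $\mathbb E\chi_k>0$. Since $|\chi_{k+1}-\chi_k|$ is null,
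$$\mathbb E'\zeta_k=\mathbb E(\chi_k\zeta_k)/\mathbb E\chi_k$$
is a Banach limit, and every $\mathbb E$-null sequence is $\mathbb E'$-null.

For $\mathbb E'$-almost all $k$ we have $r_k>\epsilon$ and, by (3.6), $r(y_n)\ge\epsilon/2$ throughout $J_k$. For these $k$, (3.7) gives
$$\sum_{n\in J_k}\varepsilon_n\le\Delta_k+2\mathcal E_k/\epsilon .$$
Thus Lemma 2.3 applies to $\mathbb E'$, with $m_k=n_k$ and $\pi_k$ the unit mass at $n_k$. Let $z'=\mathbb E'x_{n_k}$, and let $p,\Gamma,\sigma$ be given by that lemma.

Use (2.4) with $w$ uniform on $\{n_{k+1},\dots,n_{k+M}\}$. Its last two terms are $\mathbb E'$-null, by (3.5), (2.1), and the preceding display. Hence
$$\|z'-p\|^4\le\Gamma^2\,\mathbb E'\!\int D_M(k,\theta)\,d\sigma(\theta).$$
By (3.4) and the reverse Fatou lemma, the right side is at most a constant independent of $M$ times
$$\int\limsup_K\sum_{k\in W_K}a_kD_M(k,\theta)\,d\sigma(\theta).$$
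This tends to zero as $M\to\infty$, by (W) and dominated convergence. So $z'=p\in F(S)$, and
$$\mathbb E\big(\chi_k\Lambda(x_{n_k})\big)=(\mathbb E\chi_k)\Lambda(z')\le0.$$
Letting $\epsilon\to0$ in (3.8) gives $Sz=z$.

*Step 6. We show that $\bar x=z$.* By (3.5) and the definition of $\mathbb E$,
$$\mathbb M\|x_n-p\|^2=\mathbb E\|x_{n_k}-p\|^2,\qquad p\in F(S).$$
Subtract the case $p=\bar x$ from the case $p=z$. By (2.2), this gives $\|\bar x-z\|^2=-\|\bar x-z\|^2$. Hence $\bar x=z\in\Omega$, and (3.3) completes the proof. $\square$

If $\{\alpha_n\}$ is nonincreasing, then $a_{k+1}\le(g_{k+1}/g_k)a_k$. For a regular schedule, condition 1 then reduces to $\sum\alpha_n=\infty$ and $a_k\to0$.

Given $\{\alpha_n\}$, we say that a schedule *guarantees convergence* if $x_n\to q$ in every Hilbert space, for all admissible data and all $\{\beta_n\},\{\lambda_n\}$ satisfying conditions 2 and 3. All counterexamples below have $C=H$, $f=0$, $B=I$, and $\mu=\gamma=1$.

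**Corollary 3.2.** *Let $\{\alpha_n\}$ be nonincreasing with $\alpha_n\asymp1/n$, and let $c>1$. The schedule $n_k=\lfloor k^c\rfloor$ guarantees convergence if and only if $c$ is not an integer.*

*Proof.* We have $g_k\sim ck^{c-1}$, so the schedule is regular and $a_k\asymp1/k$. Hence $W_K\subset[K,c_3K]$ for a constant $c_3$. If $c$ is not an integer, Lemma 2.4 with $\xi=0$ gives (W), and Theorem 3.1 applies.

If $c$ is an integer, then $n_k\not\equiv2\pmod4$ for all $k$. Let $b_j$, $j\in\mathbb Z/4\mathbb Z$, be an orthonormal basis of $\mathbb R^4$, and take
$$Sb_j=b_{j+1},\qquad Ax=\langle x,b_2\rangle b_2,\qquad u=\sum_jb_j,\qquad\beta_n=0,$$
with $S$ linear. Then $\Omega=\{0\}$. The moving coordinate $\tau_n=\langle x_n,b_n\rangle$ is never changed by $A$. So $\tau_{n+1}=\alpha_n+(1-2\alpha_n)\tau_n$, and $\tau_n\to\frac12$. $\square$

**Corollary 3.3.** *Let $\{\alpha_n\}$ be nonincreasing with $\alpha_n\asymp1/n$, and write $\nu(N)=\#\{k:n_k\le N\}$.*

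*(a) Every schedule that guarantees convergence satisfies $\nu(N)/\log N\to\infty$.*

*(b) For every function $\omega(N)\to\infty$, some schedule with $g_k\to\infty$ guarantees convergence and satisfies $\nu(N)\le\omega(N)\log N$ for all large $N$.*

*Proof.* (a) Take $H=\mathbb R$, $S=A=I$, and $u=1$, so that $q=0$. If $x_n\to0$, then
$$x_{n+1}-x_n=\alpha_n(1-2x_n)\ge\alpha_n/2$$
for large $n$ off the schedule. Summing over $J_k\setminus\{n_k\}$ gives $a_k\to0$. Hence $\log N\asymp\sum_{n\le N}\alpha_n=o(\nu(N))$.

(b) We may assume that $\omega$ is nondecreasing. Starting from $N_1=l_1=1$, define
$$R_i=\lfloor N_i/l_i^2\rfloor,\qquad N_{i+1}=N_i+R_il_i+\lfloor l_i^{3/2}\rfloor .$$
Put $l_{i+1}=l_i+1$ if $(l_i+1)^3\le\min\{N_{i+1},\omega(N_{i+1})\}$, and $l_{i+1}=l_i$ otherwise. The schedule consists of the blocks
$$\{N_i+R_ij+\lfloor j^{3/2}\rfloor:\ 0\le j<l_i\}.$$

We have $l_i\to\infty$, $R_i\ge l_i$, and $N_{i+1}/N_i\to1$. On block $i$,
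$$g_k=R_i+O(\sqrt{l_i})\sim N_i/l_i^2,\qquad a_k\asymp\log(n_{k+1}/n_k)\sim l_i^{-2}.$$
So the schedule is regular, $g_k\to\infty$, and $a_k\to0$. For $N_i\le N<N_{i+1}$, we get $\nu(N)=O(l_i^2\log N)=o(\omega(N)\log N)$.

Apply Lemma 2.4 with $c=\frac32$, $K=l_i$, and $\xi=\theta R_i$. The last $M$ indices of a block form a vanishing proportion of it. So the average of $D_M(k,\theta)$ over block $i$ has an upper limit in $i$ that tends to zero as $M\to\infty$. The weights $a_k$ are uniformly comparable within a block, and for large $K$ the blocks meeting $W_K$ have total weight at most $2$. Hence (W) holds, and Theorem 3.1 applies. $\square$

A schedule is *Hartman uniformly distributed* if it satisfies the global form of Weyl's criterion,
$$\frac1K\sum_{k=1}^Ke(\theta n_k)\to0\qquad\text{for each }\theta\in(0,1).\tag{H}$$
The next result shows that (H) cannot replace (W).

**Proposition 3.4.** *There is a regular schedule $n_k\sim k^3$ that satisfies (H) but does not guarantee convergence for any weights $\alpha_n\geq 0$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

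*Proof.* Let $\vartheta=\sqrt2$. Since $\vartheta$ has bounded partial quotients, any $\lceil c_4T\rceil$ consecutive multiples of $\vartheta$ are $1/T$-dense modulo one, where $T\geq1$ and $c_4$ is a constant. Choose integers $m_k=k^3+O(k)$ with $\operatorname{dist}(m_k\vartheta,\mathbb Z)\le1/k$.

Let $Q_i=\{k:i^4\le k<(i+1)^4\}$, and let the random variables $v_i$ be independent and uniform on $\{1,\dots,i\}$. Put
$$Z_R(\theta)=R^{-4}\sum_{i<R}e(\theta v_i)\sum_{k\in Q_i}e(\theta m_k).$$
Its expectation tends to zero for each $\theta\in(0,1)$. It is a sum of $R-1$ independent terms of size $O(1/R)$. By Hoeffding's inequality, it deviates from its expectation by more than $R^{-1/4}$ with probability at most $4\exp(-c_5\sqrt R)$, for a constant $c_5>0$. Its Lipschitz constant in $\theta$ is $O(R^{12})$. A grid of $R^{13}$ points and the Borel–Cantelli lemma therefore give a choice of $\{v_i\}$ with $Z_R(\theta)\to0$ for all $\theta\in(0,1)$.

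Put $n_k=m_k+t_k$, where $t_k=v_i$ on $Q_i$ except at its last $i^2$ indices. There, choose integers $t_k=O(i^2)$ so that $t_k\vartheta$ passes from $v_i\vartheta$ to $v_{i+1}\vartheta$ modulo one in steps of size $O(i^{-2})$. Then $n_k=k^3+O(k)$, so deleting finitely many terms leaves a regular schedule. The modified indices have density zero, so (H) holds. Moreover,
$$\sum_k\sin^2(\pi\vartheta g_k)=O\Big(\sum_kk^{-2}+\sum_ii^2\cdot i^{-4}\Big)<\infty.\tag{3.9}$$

On $H=\mathbb R\times\mathbb C$, take $S(t,w)=(t,e(\vartheta)w)$ and $A=I-P_V$, where $V=\mathbb R(1,1)$. Let $u=(2,0)$, $\lambda_{n_k}=1$, and $\beta_n=0$. Then $\Omega=\{0\}$. Writing $P_Vx_{n_k}=\tau_k(1,1)$ and $\Pi_k=\prod_{n\in J_k}(1-2\alpha_n)$, we obtain
$$\tau_{k+1}-\tfrac12=\Pi_k(\tau_k-\tfrac12)-\Pi_k\tau_k\sin^2(\pi\vartheta g_k).$$
The sequence $\{\tau_k\}$ is bounded, $\Pi_k\in(0,1]$ for large $k$, and every tail product of $\{\Pi_k\}$ is zero. By (3.9), $\tau_k\to\frac12$. $\square$

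*Remark 3.5.* (1) For $n_k=k$, condition (W) holds because $D_M(k,\theta)\le(M\sin\pi\theta)^{-2}$. So Theorem 3.1 contains [3, Theorem 3.1], whose proof also uses self-adjointness of $B$, and removes its variation conditions on $\{\beta_n\}$ and $\{\lambda_n\}$.

(2) The second alternative in condition 4 shows what the composite step of (IS) contributes. One correction of fixed size between consecutive uses of $A$ removes the arithmetic condition.

(3) We do not claim that (W) is necessary when $\beta_n=0$, and our proofs give no rate of convergence.

## 4. Applications

As in [3], we first consider a mapping $T:C\to C$ that is $\delta$-strictly pseudocontractive, where $0\le\delta<1$. This means that
$$\|Tx-Ty\|^2\le\|x-y\|^2+\delta\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

**Theorem 4.1.** *Suppose that $F(S)\cap F(T)\ne\emptyset$. In (IS), replace $P_C(I-\lambda_nA)$ by $(1-\lambda_n)I+\lambda_nT$. Let the remaining data, the schedule, and the parameters be as in Theorem 3.1, with $2\alpha=1-\delta$. Then $\{x_n\}$ converges strongly to the solution of (3.1) over $F(S)\cap F(T)$.*

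*Proof.* As noted in [3, Section 4], $A=I-T$ is $\frac{1-\delta}2$-inverse-strongly monotone and $VI(C,A)=F(T)$. Since $\lambda_n\le1$, we have $P_C(I-\lambda_nA)=(1-\lambda_n)I+\lambda_nT$. Apply Theorem 3.1. $\square$

Next we apply Lemma 2.3 to exact orbits. In contrast with Proposition 3.4, the global condition (H) now suffices. A schedule is *regularly varying* if, for some $c>0$, we have $n_{\lfloor tk\rfloor}/n_k\to t^c$ for every $t>0$.

**Theorem 4.2.** *Let $\{n_k\}$ be a regular or regularly varying schedule. The following are equivalent.*

*(a) Condition (H) holds.*

*(b) For every nonexpansive self-mapping $S$ of a closed convex subset $C$ of a Hilbert space with $F(S)\ne\emptyset$, and every $x\in C$, the averages*
$$\frac1K\sum_{k=1}^KS^{n_k}x$$
*converge weakly to a fixed point of $S$.*

*Proof.* Applying (b) to multiplication by $e(\theta)$ on $\mathbb C$ gives (a).

Assume (a). We first find a sequence $\{k_j\}$ such that both $\{k_j\}$ and $\{n_{k_j}\}$ are regular. For a regular schedule, take $k_j=j$. In the regularly varying case, fix $l\in\mathbb N$ and put $k'=\lfloor(1+1/l)k\rfloor$. As $k\to\infty$,
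$$\frac{l(k'-k)}k\to1,\qquad\frac{l(n_{k'}-n_k)}{n_k}\to l\big((1+1/l)^c-1\big)=c+O(1/l).$$
Choose $K_l\ge l$ so that both expressions are within $1/l$ of their limits for $k\ge K_l$. Starting from $l_1=1$ and $k_1=K_1$, put $k_{j+1}=\lfloor(1+1/l_j)k_j\rfloor$. Let $l_{j+1}=l_j+1$ if $k_{j+1}\ge K_{l_j+1}$, and $l_{j+1}=l_j$ otherwise. Then $l_j\to\infty$, and
$$k_{j+1}-k_j\sim k_j/l_j,\qquad n_{k_{j+1}}-n_{k_j}\sim c\,n_{k_j}/l_j .$$
So both sequences are regular.

Put $x_n=S^nx$ and $d_j=k_{j+1}-k_j$. Regularity gives $d_J+\sum_{j<J}|d_{j+1}-d_j|=o(k_J)$. Hence, for every free ultrafilter $\mathcal U$,
$$\mathbb E\zeta_j=\lim_{J\to\mathcal U}\frac1{k_J}\sum_{j<J}d_j\zeta_j$$
is a Banach limit. Let $m_j=n_{k_j}$, and let $\pi_j$ be uniform on $\{n_k:k_j\le k<k_{j+1}\}$. Since $k_{J+1}/k_J\to1$, each weak cluster point $z$ of the averages in (b) equals $\mathbb E\sum_n\pi_j(n)x_n$ for a suitable $\mathcal U$.

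Apply Lemma 2.3, with $\varepsilon_n=0$. In (2.4), let $w$ be uniform on $\{n_k:k_0\le k\le k_J\}$ and let $J\to\mathcal U$. The integral tends to zero by (H) and dominated convergence. Thus
$$\|z-p\|^2\le\Gamma\Big(\|x_{n_{k_0}}-p\|-\lim_n\|x_n-p\|\Big).$$
Letting $k_0\to\infty$ gives $z=p\in F(S)$.

Finally, let $z$ and $z'$ be two weak cluster points. Both are fixed points, so $\|x_n-z\|$ and $\|x_n-z'\|$ converge, and therefore so does $\langle x_n,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Hence $z=z'$. $\square$

*Remark 4.3.* By Lemma 2.4 and the Cauchy–Schwarz inequality, $\lfloor k^c\rfloor$ satisfies (H) for every noninteger $c>1$. So Baillon's theorem holds along these times, as is known for linear isometries [10]. We do not know whether the regularity assumption in Theorem 4.2 can be dropped.

## References

[1] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

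[2] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[3] J. S. Jung, "A general iterative approach to variational inequality problems and optimization problems," *Fixed Point Theory and Applications*, vol. 2011, 2011.

[4] K. Aoyama and Y. Kimura, "Strong convergence theorems for strongly nonexpansive sequences," *Applied Mathematics and Computation*, vol. 217, pp. 7537–7545, 2011.

[5] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[6] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

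[7] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences*, vol. 280, pp. A1511–A1514, 1975.

[8] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bulletin of the American Mathematical Society*, vol. 82, pp. 959–961, 1976.

[9] J. Blum and B. Eisenberg, "The law of large numbers for subsequences of a stationary process," *Annals of Probability*, vol. 3, pp. 281–288, 1975.

[10] M. Boshernitzan and M. Wierdl, "Ergodic theorems along sequences and Hardy fields," *Proceedings of the National Academy of Sciences of the USA*, vol. 93, pp. 8205–8207, 1996.

[11] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[12] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.
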